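\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opr}{\circ_R}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}

\title{A Sharp Tail Condition for the Singular Values of Multi-Z-Shaped Graph Matrices, with an Extension to Bipartite Shapes with a Perfect Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we find the exact tail condition for the Cai--Potechin formula for multi-Z-shaped graph matrices. Their theorem gives the limiting distribution of the singular values as $\Om_*=\Om_{Z(m)}\opr\Om^{(1)}\opr\dots\opr\Om^{(m-1)}$ when the spoke distributions $\Om^{(p)}$ are symmetric, have variance $1$ and satisfy Carleman's condition. For arbitrary symmetric spokes, with $\pm1$ inputs on the other edges, we prove that the formula holds if and only if $t\,\Om_*(t,\infty)\to0$. If $s$ spokes share one distribution and the others have finite variance, the condition is that this distribution has tail $o(t^{-2s/(s+1)})$.

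We also treat every bipartite shape with a perfect matching, again with an independent input matrix for each edge. A limiting distribution exists if the edges that lie in a perfect matching have mean $0$ and variance $1$ and the other edges have a finite moment of order $2h/(h+1)$, where $h$ is a height parameter of the shape. This exponent is optimal for each shape with $h\ge1$. Finally, we determine the sets of edges on which arbitrary symmetric inputs, put in place of $\pm1$ inputs, act on the limit through $\opr$.
\end{abstract}

\tableofcontents

\section{Introduction}

Graph matrices are the standard building blocks in sum of squares lower bounds for random inputs \cite{AMP,BHK}. Their norms were estimated up to logarithmic factors in \cite{AMP}, and Xu, Fu, Qiao and Tao \cite{XFQT} recently found the exact power of the logarithm. Less is known about the distribution of their singular values. Cai and Potechin \cite{CP20} computed the limiting moments for multi-Z shapes with $\pm1$ inputs. Potechin and Xu \cite{PX} found semicircular limits for a family of shapes arising from the Lov\'asz theta function.

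The closest earlier work is a second paper of Cai and Potechin \cite{CP22}. It shows that the limit for a multi-Z shape remembers the distribution on each spoke, and that each of these enters through a free convolution $\opr$. The proof matches two moment recurrences. It needs the spokes to have finite moments of all orders, vanishing odd moments, and Carleman's condition. The operation $\opr$, on the other hand, makes sense for all distributions. This leaves two questions. For which inputs is the formula true? And what happens for other shapes?

We answer the first question for all symmetric spokes. Some tail assumption turns out to be necessary, and the reason is that the indices in a graph matrix must be distinct. Without that constraint the formula holds for all symmetric spokes. The constraint deletes only an $O(1/n)$ fraction of the entries, but heavy tails can make the deleted part as large as the rest. We determine exactly when this happens. We answer the second question for bipartite shapes with a perfect matching.

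Our moment formula is a sum over order-preserving maps into the lattice of non-crossing partitions. Sums of this kind appear for Gaussian tensor networks in work of Fitter, Loulidi and Nechita \cite{FLN} and Hu and Nechita \cite{HN}. Free convolutions attached to minimum cuts appear in work of Cheng, Lancien, Penington, Walter and Witteveen \cite{CLPWW}. We also borrow the factorization through vertex separators from \cite{AMP,BHK}, and the truncation and moment counting used for heavy-tailed Wigner matrices from \cite{BG,Zak}. The main new argument is for critical tails. There we show that the deleted part can be multiplied by any complex phase without changing the spectrum in the limit, and we deduce from subharmonicity that the formula fails.

\subsection{The $\opr$ Operation}

\begin{defn}
For a distribution $\Om$ on $\mathbb R$, let $\Om^2$ be the distribution of $\xi^2$ where $\xi\sim\Om$. We define $\Om\opr\Om'$ to be the distribution on $[0,\infty)$ with $(\Om\opr\Om')^2=\Om^2\boxtimes\Om'^2$. Here $\boxtimes$ is free multiplicative convolution, which is defined for all distributions on $[0,\infty)$ in \cite{BV}.
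\end{defn}

In \cite{CP22}, $\Om\opr\Om'$ is introduced through the singular values of $DRD'$, with $D,D'$ diagonal and $R$ Haar orthogonal. The two definitions agree for bounded distributions by asymptotic freeness, and in general by truncating $D$ and $D'$.

\subsection{Graph Matrices and Main Results}

\begin{defn}[Shapes]
Throughout, $\alpha$ is a bipartite shape with sides $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_m)$ which has a perfect matching. We order $V$ so that each $\{u_i,v_i\}$ is an edge, called the $i$th \emph{rung}. We view any other edge $\{v_i,u_j\}$ as an \emph{arc} $i\to j$ of a directed graph on $[m]$.

A \emph{spoke} is an edge which lies in no perfect matching, or equivalently an arc which lies on no directed cycle. The \emph{height} $h$ is the largest number of spokes on a directed path. Thus $h+1$ is the size of a longest chain in the Dulmage--Mendelsohn order \cite{DM}.
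\end{defn}

\begin{eg}
The multi-Z shape $\alpha_{Z(m)}$ has the arcs $1\to2\to\dots\to m$. Its $p$th spoke is $\{v_p,u_{p+1}\}$ and its height is $m-1$.
\end{eg}

\begin{defn}[Graph Matrices]
As in \cite{CP22}, each edge $e$ has a distribution $\Om_e$ and its own symmetric $n\times n$ input matrix $M^e$. The entries $M^e(x,y)\sim\Om_e$ are independent over all $e$ and $x\le y$. We write $\xi_e$ for a variable with distribution $\Om_e$. For $a,b\in[n]^m$, let
\[
A(a,b)=n^{-m/2}\prod_{e=\{u_j,v_i\}\in E(\alpha)}M^e(a_j,b_i).
\]
We call $A$ the \emph{unconstrained matrix}. The normalized \emph{graph matrix} $M$ has $M(a,b)=A(a,b)$ if all $2m$ indices are distinct, and $M(a,b)=0$ otherwise.
\end{defn}

Compared with \cite{CP22}, we have padded $M$ with an $O(1/n)$ fraction of zero rows and columns, which affects no limit. For a matrix $X$, let $\mu_X$ be the empirical distribution of its singular values and let $\bmu_X=\E\mu_X$. Convergence of distributions is weak convergence as $n\to\infty$. We write $\Om_{Z(m)}$ for the limit of $\mu_M$ for $\alpha_{Z(m)}$ with uniform $\pm1$ inputs.

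We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $m\ge2$. Give the rungs of $\alpha_{Z(m)}$ uniform $\pm1$ inputs, and give the $p$th spoke any symmetric distribution $\Om^{(p)}\ne\delta_0$. Let
\[
\Om_*=\Om_{Z(m)}\opr\Om^{(1)}\opr\dots\opr\Om^{(m-1)}.
\]
\begin{enumerate}
\item If $t\,\Om_*(t,\infty)\to0$ as $t\to\infty$, then $\mu_M\to\Om_*$ almost surely. Otherwise $\mu_M$ does not converge to $\Om_*$, even in probability.
\item The distributions $\bmu_M$ are tight if and only if $t\,\Om_*(t,\infty)$ is bounded.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
In Theorem \ref{thm:main}, suppose that $s\ge1$ spokes have distribution $\Om$ and the others have finite variance. Then $\mu_M\to\Om_*$ almost surely if and only if
\[
t^{2s/(s+1)}\Pr_{\xi\sim\Om}(|\xi|>t)\to0 .
\]
\end{cor}

A distribution with vanishing odd moments which satisfies Carleman's condition is symmetric, so the corollary contains the theorem of \cite{CP22}. The proof of convergence also works for any rungs with mean $0$ and variance $1$.

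\begin{eg}
For the Z shape ($m=2$), the formula holds for every symmetric spoke with $\E|\xi|<\infty$. For a Cauchy spoke it fails, although the distributions $\bmu_M$ are tight.
\end{eg}

In the next theorem the spokes need not be symmetric or centered.

\begin{thm}\label{thm:general}
Let $\alpha$ be a bipartite shape with a perfect matching and height $h$. Suppose that every edge which is not a spoke has mean $0$ and variance $1$.
\begin{enumerate}
\item For arbitrary spoke distributions, $\mu_A$ converges almost surely to a probability distribution $\Om_\alpha$ which depends only on $\alpha$ and the spoke distributions. If the spokes have finite moments of all orders, the even moments of $\Om_\alpha$ are given by \eqref{eq:moments} below.
\item If $\E|\xi_e|^{2h/(h+1)}<\infty$ for every spoke $e$, then $\mu_M\to\Om_\alpha$ almost surely.
\item If $0<\gamma'<2h/(h+1)$, there are symmetric inputs with $\E|\xi_e|^{\gamma'}<\infty$ on the spokes, and $\pm1$ inputs elsewhere, for which the distributions $\bmu_M$ are not tight.
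\end{enumerate}
\end{thm}

A \emph{vertex separator} of a bipartite shape is a set of vertices which meets every edge. An edge lies \emph{inside} it if it contains both endpoints. Let $\Om_{\alpha,\pm1}$ denote $\Om_\alpha$ when all inputs are $\pm1$.

\begin{thm}\label{thm:factor}
In the setting of Theorem \ref{thm:general}, let $e_1,\dots,e_s$ be distinct spokes and give all other spokes $\pm1$ inputs. The identity
\[
\Om_\alpha=\Om_{\alpha,\pm1}\opr\Om_{e_1}\opr\dots\opr\Om_{e_s}
\]
holds for all symmetric $\Om_{e_1},\dots,\Om_{e_s}$ if and only if each $e_p$ lies inside exactly one minimum vertex separator and these $s$ separators are distinct.
\end{thm}

\begin{eg}
If $\alpha$ has all arcs $i\to j$ with $i<j$, the spokes $p\to p+1$ satisfy the condition. If $\alpha$ has only the arcs $1\to2$ and $1\to3$, neither spoke does.
\end{eg}

\begin{rmk}
Symmetry cannot be dropped from Theorem \ref{thm:main}; see Proposition \ref{prop:odd}. When $t\,\Om_*(t,\infty)$ is bounded but does not tend to $0$, we do not identify the limit points of $\bmu_M$.
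\end{rmk}

\section{Preliminaries}

\subsection{Non-crossing Partitions}\label{sec:nc}

The facts in this subsection are standard; see \cite[Lectures 9, 18 and 22]{NS}. Let $NC(k)$ be the lattice of non-crossing partitions of $[k]$, with least element $0_k$ and greatest element $1_k$. The Kreweras complement $K$ is an order-reversing bijection of $NC(k)$, and $|\pi|+|K(\pi)|=k+1$.

Identify a partition with the permutation whose cycles are its blocks in increasing order. For $\pi\le\sigma$, the partition $\pi^{-1}\sigma=\sigma\wedge K(\pi)$ is the Kreweras complement of $\pi$ taken separately in each block of $\sigma$. The map $\rho\mapsto\sigma^{-1}\rho$ is an order isomorphism from $[\sigma,1_k]$ to $[0_k,K(\sigma)]$.

\begin{defn}
For partitions $\sigma,\rho$ of $[k]$, let $\Gamma(\sigma,\rho)$ be the closed walk
\[
[1]_\sigma,\ [1]_\rho,\ [2]_\sigma,\ [2]_\rho,\ \dots,\ [k]_\sigma,\ [k]_\rho,\ [1]_\sigma
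\]
on the disjoint union of their sets of blocks. Here $[t]_\sigma$ is the block of $\sigma$ containing $t$.
\end{defn}

A closed walk of length $2k$ which uses each of its edges at least twice visits at most $k+1$ vertices. Equality holds exactly when it goes around a tree, using each edge twice. Up to the names of the vertices, these \emph{tree walks} are the walks $\Gamma(\pi,K(\pi))$ with $\pi\in NC(k)$. Pairing the two steps on each edge gives a bijection from tree walks to non-crossing pairings of $[2k]$. Each pair consists of an odd and an even step, and the identifications forced by the pairs generate $\pi$ and $K(\pi)$.

\subsection{Results from Free Probability Theory}

For a sequence $f=(f_k)_{k\ge1}$, put $f_\pi=\prod_{B\in\pi}f_{|B|}$. The product
\[
(f\star g)_k=\sum_{\pi\in NC(k)}f_\pi\, g_{K(\pi)}
\]
is commutative and associative, and $\zeta=(1,1,\dots)$ is invertible for it. Let $\mm_\Om=(\E\xi^{2k})_{k\ge1}$. For bounded distributions we have \cite[Lectures 14, 17 and 18]{NS}
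\begin{equation}\label{eq:star}
\mm_{\Om\opr\Om'}=\mm_\Om\star\zeta^{-1}\star\mm_{\Om'} .
\end{equation}

For unbounded distributions we use two results of Bercovici and Voiculescu \cite[Sections 4 and 6]{BV}. First, $\boxtimes$ is $1$-Lipschitz in each argument for the Kolmogorov distance. Second, for $\mu\ne\delta_0$ on $[0,\infty)$, let $\psi_\mu(z)=\int\frac{zt}{1-zt}\,d\mu(t)$ for $z<0$, and let $S_\mu(w)=\frac{1+w}{w}\psi_\mu^{-1}(w)$. For two such distributions, $S_{\mu\boxtimes\mu'}(w)=S_\mu(w)S_{\mu'}(w)$ for all small $w<0$.

\begin{defn}
For $\Om\ne\delta_0$ and large real $x$, define $\beta_\Om(x)>0$ and $\nu_\Om(x)$ by
\[
\E\left[\frac{\xi^2}{\xi^2+\beta_\Om(x)^2}\right]=\frac1x,\qquad \nu_\Om(x)=\frac{\beta_\Om(x)^2}{x}.
\]
For an edge $e$ we write $\beta_e$ and $\nu_e$.
\end{defn}

One may think of $\nu_\Om(x)$ as the variance seen in $x$ samples.

\begin{lemma}\label{lem:nu}
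These functions have the following properties for large $x$.
\begin{enumerate}
\item $\nu_\Om(x)$ increases to $\E\xi^2\in(0,\infty]$.
\item $\Pr(|\xi|>\beta_\Om(x))\le2/x$ and $\E[\xi^2;|\xi|\le\beta_\Om(x)]\le2\nu_\Om(x)$.
\item For $0<\gamma<2$, we have $\Pr(|\xi|>t)=o(t^{-\gamma})$ if and only if $\nu_\Om(x)=o(x^{2/\gamma-1})$. The same holds with $O$ in place of $o$.
\item $\nu_{\Om\opr\Om'}(x)=\frac{x}{x-1}\,\nu_\Om(x)\,\nu_{\Om'}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\beta=\beta_\Om(x)$ increases to infinity and $\nu_\Om(x)=\E[\xi^2\beta^2/(\xi^2+\beta^2)]$, which gives the first statement. The second follows from $\xi^2/(\xi^2+\beta^2)\ge\frac12\min(1,\xi^2/\beta^2)$.

For the third, let $G(t)=\E[\xi^2/(\xi^2+t^2)]$. Then
\[
\tfrac12\Pr(|\xi|>t)\le G(t)\le 2t^{-2}\int_0^t y\Pr(|\xi|>y)\,dy .
\]
Hence the tail is $o(t^{-\gamma})$ or $O(t^{-\gamma})$ exactly when $G$ is. At $t=\beta_\Om(x)$ we have $t^\gamma G(t)=(\nu_\Om(x)/x^{2/\gamma-1})^{\gamma/2}$.

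Finally, $\psi_{\Om^2}(-\beta^{-2})=-1/x$. So $1/S_{\Om^2}(-1/x)=\frac{x}{x-1}\nu_\Om(x)$, which gives the fourth statement.
\end{proof}

\subsection{Comparing Distributions of Singular Values}

Let $\tau$ be the normalized trace. For a random matrix, let $\|X\|_q=(\E\,\tau|X|^q)^{1/q}$. These norms satisfy H\"older's inequality. We will often use Weyl's inequalities in the form
\begin{equation}\label{eq:weyl}
\max\{\mu_{X+Y}(s+t,\infty),\ \mu_{XY}(st,\infty)\}\le\mu_X(s,\infty)+\mu_Y(t,\infty)\qquad(s,t\ge0).
\end{equation}

\begin{defn}
For an $n^m\times n^m$ random matrix $X$, let
\[
d(X)=\inf\{n^{-m}\,\E\rank X'+\|X''\|_2:\ X=X'+X''\}.
\]
\end{defn}

The function $d$ is subadditive, and $\bmu_X(\eps,\infty)\le d(X)+d(X)^2/\eps^2$. By \eqref{eq:weyl}, the L\'evy distance between $\bmu_X$ and $\bmu_Y$ is therefore at most $d(X-Y)+d(X-Y)^{2/3}$.

The next lemma, a standard use of rank inequalities \cite{GL}, lets us work with expected distributions throughout.

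\begin{lemma}\label{lem:conc}
Let $X$ be $A$ or $M$ and let $\mu$ be a probability distribution. Then $\bmu_X\to\mu$ if and only if $\mu_X\to\mu$ in probability, and in that case $\mu_X\to\mu$ almost surely.
\end{lemma}

\begin{proof}
Split the variables $M^e(x,y)$, $x\le y$, into $n$ independent groups according to $y$. Changing one group affects only the rows and columns containing $y$. This is a change of rank at most $2mn^{m-1}$, so it moves $\mu_X(t,\infty)$ by at most $2m/n$. By McDiarmid's inequality and the Borel--Cantelli lemma, almost surely $\mu_X(t,\infty)-\bmu_X(t,\infty)\to0$ for all rational $t$.
\end{proof}

\subsection{Vertex Separators and Collisions}\label{sec:sep}

Call $I\subseteq[m]$ \emph{closed} if no arc enters it from outside. A minimum vertex separator contains exactly one endpoint of each rung. The minimum vertex separators are thus the sets
\[
S_I=\{v_i:i\in I\}\cup\{u_j:j\notin I\},\qquad I\text{ closed}.
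\]
A spoke $i\to j$ lies inside $S_I$ when $i\in I$ and $j\notin I$. Such closed sets always exist. The smallest consists of the vertices from which $i$ can be reached, and the largest consists of the vertices which cannot be reached from $j$.

\begin{defn}
A \emph{collision pattern} is a set $\theta\subseteq[m]^2$ of pairs, no two of which have the same first coordinate or the same second coordinate. Let $A_\theta(a,b)=A(a,b)$ if $a_i=b_j$ for all $(i,j)\in\theta$, and let $A_\theta(a,b)=0$ otherwise. In particular $A_\emptyset=A$.
\end{defn}

If neither $a$ nor $b$ has a repeated index, then $\{(i,j):a_i=b_j\}$ is a collision pattern. Inclusion--exclusion gives
\begin{equation}\label{eq:ie}
M-A=\sum_{\theta\ne\emptyset}(-1)^{|\theta|}A_\theta+\bigl(\text{a matrix of rank }O(n^{m-1})\bigr).
\end{equation}
The matrix $A_\theta$ keeps $n^{2m-|\theta|}$ entries, and the factors of each entry are independent. So
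\begin{equation}\label{eq:hs}
\|A_\theta\|_2^2=n^{-|\theta|}\prod_e\E\xi_e^2 .
\end{equation}

\begin{lemma}\label{lem:rank}
Let $S$ be a vertex separator, let $Q\subseteq[n]^S$, and let $r'$ be the number of $(i,j)\in\theta$ with $u_i,v_j\notin S$. Multiply each entry of $A_\theta$ by a function of the row and of the indices on $S$, where the function vanishes unless the indices on $S$ belong to $Q$. The resulting matrix has rank at most $|Q|\,n^{r'}$.
\end{lemma}

\begin{proof}
Split the entries according to the indices on $S$ and the common index of each of the $r'$ pairs. In each of these $|Q|n^{r'}$ pieces, every edge has an endpoint with a fixed index and every pair in $\theta$ has a fixed index. Each factor and each constraint then depends on the row alone or on the column alone, so the piece has rank at most $1$.
\end{proof}

To \emph{truncate} an edge at $L$ is to replace by $0$ its inputs of absolute value greater than $L$. Let $A^L$ be $A$ with all spokes truncated at $L$. Applying Lemma \ref{lem:rank} to one spoke at a time, with a minimum separator containing it, we get
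\begin{equation}\label{eq:trunc}
d(A-A^L)\le\sum_{\text{spokes }e}\Pr(|\xi_e|>L).
\end{equation}

\section{Moments for the Unconstrained Matrix}

In this section we prove the first part of Theorem \ref{thm:general} and then Theorem \ref{thm:factor}.

\subsection{Case when the Inputs are Bounded}

\begin{defn}
For an edge $e$ and $\pi,\sigma\in NC(k)$, let $w_e(\pi,\sigma)$ be the product of $\E\xi_e^{\,c}$ over the distinct edges of $\Gamma(\sigma,K(\pi))$, where $c$ is the number of times the walk uses that edge.
\end{defn}

\begin{lemma}\label{lem:w}
We have $w_e(\pi,\pi)=(\E\xi_e^2)^k$. Moreover:
\begin{enumerate}
\item If $\E\xi_e=0$ and $w_e(\pi,\sigma)\ne0$, then $|\sigma|\le|\pi|$, with equality only if $\sigma=\pi$.
\item If $\Om_e$ is symmetric, then $w_e(\pi,\sigma)=(\mm_{\Om_e})_{\pi^{-1}\sigma}$ if $\pi\le\sigma$, and $w_e(\pi,\sigma)=0$ otherwise.
\end{enumerate}
\end{lemma}

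\begin{proof}
For $\sigma=\pi$ the walk is a tree walk. In general it visits $|\sigma|+k+1-|\pi|$ vertices, so the first statement follows from Section \ref{sec:nc}.

For the second, partition the $2k$ steps by the edge they use. This partition is the meet of the partition by the endpoint in $\sigma$ and the partition by the endpoint in $K(\pi)$. Both are non-crossing, so their meet is too. If all of its blocks are even, pair consecutive steps in each block. The result is a non-crossing pairing, so it belongs to a tree walk $\Gamma(\pi',K(\pi'))$. The identifications which it forces hold in our walk, so $\pi'\le\sigma$ and $K(\pi')\le K(\pi)$. Hence $\pi\le\pi'\le\sigma$.

Conversely, if $\pi\le\sigma$ then our walk is a quotient of $\Gamma(\pi,K(\pi))$. Each edge is therefore used by equally many odd and even steps. The $k$ odd steps are grouped by $\sigma\wedge K(\pi)=\pi^{-1}\sigma$, as needed.
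\end{proof}

\begin{prop}\label{prop:moments}
In the setting of Theorem \ref{thm:general}, if all inputs are bounded then $\E\,\tau(AA^T)^k$ converges to
\begin{equation}\label{eq:moments}
\sum_{\pi_1,\dots,\pi_m}\ \prod_{\text{spokes }e:\,i\to j}w_e(\pi_i,\pi_j),
\end{equation}
where the sum is over $\pi_1,\dots,\pi_m\in NC(k)$ with $\pi_i=\pi_j$ for each arc $i\to j$ which is not a spoke.
\end{prop}

\begin{proof}
With $a^{k+1}=a^1$, we have
\[
\E\,\tau(AA^T)^k=n^{-m(k+1)}\sum_{a^1,b^1,\dots,a^k,b^k}\ \prod_{e=\{u_j,v_i\}}\E\prod_{t=1}^kM^e(a_j^t,b_i^t)\,M^e(a_j^{t+1},b_i^t).
\]
The rungs are centered, so in a nonzero term each of the $m$ closed walks $a_i^1,b_i^1,\dots,a_i^k,b_i^k$ uses each of its edges at least twice. Only terms with $m(k+1)$ distinct indices survive in the limit. In these terms the walks are vertex-disjoint tree walks $\Gamma(\pi_i,K(\pi_i))$. Each rung contributes $1$ and each arc $e:i\to j$ contributes $w_e(\pi_i,\pi_j)$.

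An arc which is not a spoke lies on a directed cycle, and all arcs of this cycle have mean $0$ and variance $1$. By Lemma \ref{lem:w}, in a nonzero term the partitions are constant on the cycle and these arcs contribute $1$.
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of Theorem \ref{thm:general}, part 1]
For bounded inputs, \eqref{eq:moments} is at most $C^k$. So $\bmu_A$ converges to a compactly supported distribution which depends only on $\alpha$ and the spokes.

Next suppose that only the spokes are bounded. Approximate each other $\xi_e$ in $L^2$ by a bounded function of $\xi_e$ with mean $0$ and variance $1$. By \eqref{eq:hs}, applied one edge at a time, the change in $A$ is small in $\|\cdot\|_2$ uniformly in $n$. Thus $\bmu_A$ has the same limit.

In general, let $\Om_\alpha^L$ be the limit of $\bmu_{A^L}$. By \eqref{eq:trunc}, these distributions are Cauchy in the L\'evy metric as $L\to\infty$. They converge to a probability distribution $\Om_\alpha$, and \eqref{eq:trunc} gives $\bmu_A\to\Om_\alpha$. Lemma \ref{lem:conc} gives almost sure convergence. If the spokes have all moments, each even moment of $\Om_\alpha^L$ converges to \eqref{eq:moments}. By uniform integrability, these are the moments of $\Om_\alpha$.
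\end{proof}

\subsection{Connection with the $\opr$ Operation}

For symmetric spokes, Lemma \ref{lem:w} turns \eqref{eq:moments} into
\begin{equation}\label{eq:sym}
\sum_{\substack{\pi_1,\dots,\pi_m\in NC(k):\\ \pi_i\le\pi_j\text{ for all arcs }i\to j}}\ \prod_{\text{spokes }e:\,i\to j}(\mm_{\Om_e})_{\pi_i^{-1}\pi_j}.
\end{equation}
We call the tuples in this sum \emph{labelings}.

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Suppose that the condition on separators holds. Both sides of the identity are limits of their truncated versions, so we may assume that the inputs are bounded. Let $e:i\to j$ be one of the $e_p$ and let $S_I$ be its separator. By Section \ref{sec:sep}, $i$ can be reached from every vertex of $I$, and every vertex outside $I$ can be reached from $j$. Every other arc leaving $I$ is a spoke inside $S_I$, so it has $\pm1$ inputs. Its weight is $1$, and its inequality follows from $\pi_i\le\pi_j$ and the inequalities within $I$ and within $[m]\setminus I$. We may therefore ignore these arcs.

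Let $f_k$ be the total weight of the labelings of $I$ with $\pi_i=1_k$. Let $g_k$ be the total weight of the labelings of $[m]\setminus I$ with $\pi_j=0_k$.
\begin{itemize}
\item A labeling of $I$ with $\pi_i=\pi$ takes values in $[0_k,\pi]$. It splits over the blocks of $\pi$, and so does its weight. These labelings have total weight $f_\pi$.
\item A labeling of $[m]\setminus I$ with $\pi_j=\sigma$ takes values in $[\sigma,1_k]$. Multiplying by $\sigma^{-1}$ moves it to $[0_k,K(\sigma)]$ and changes no product $\pi_x^{-1}\pi_y$. These labelings have total weight $g_{K(\sigma)}$.
\end{itemize}
Thus \eqref{eq:sym} equals
\[
\sum_{\sigma}\Bigl(\sum_{\pi\le\sigma}f_\pi\,(\mm_{\Om_e})_{\pi^{-1}\sigma}\Bigr)g_{K(\sigma)}=(f\star\mm_{\Om_e}\star g)_k .
\]
With $\pm1$ inputs on $e$ we would get $f\star\zeta\star g$. By \eqref{eq:star}, replacing $\pm1$ by $\Om_e$ on $e$ acts on the limit as $\opr\,\Om_e$. Doing this for $e_1,\dots,e_s$ in turn proves the identity.

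For the converse, take bounded symmetric inputs with $\E\xi_{e_p}^2=1$ and $\E\xi_{e_p}^4=1+y$, where $y>0$. For $k=2$, labelings correspond to closed sets $I=\{i:\pi_i=0_2\}$. So $\Om_\alpha$ has fourth moment $\sum_I(1+y)^{c_I}$, where $c_I$ counts the $e_p$ inside $S_I$. By \eqref{eq:star}, the right side of the identity has fourth moment $sy+\sum_I1$. Each spoke lies inside some $S_I$, so $\sum_Ic_I\ge s$. Since $(1+y)^c\ge1+cy$, strictly for $c\ge2$, equality forces $\sum_Ic_I=s$ and $c_I\le1$ for all $I$. This is the stated condition.
\end{proof}

The $p$th spoke of $\alpha_{Z(m)}$ lies inside only one minimum separator, namely
\[
S_p=\{v_1,\dots,v_p,u_{p+1},\dots,u_m\}.
\]
This gives the following corollary.

\begin{cor}\label{cor:A}
For $\alpha_{Z(m)}$ with arbitrary symmetric spokes and rungs of mean $0$ and variance $1$, we have $\bmu_A\to\Om_*$.
\end{cor}

\begin{prop}\label{prop:odd}
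Suppose that the spokes of $\alpha=\alpha_{Z(m)}$ have mean $0$, variance $1$ and finite moments of all orders. If some spoke has a nonzero odd moment, then $\Om_\alpha\ne\Om_*$.
\end{prop}

\begin{proof}
Let $j\ge3$ be the least odd order of a nonzero moment of a spoke, say spoke $l$, and take $k=2j$ in \eqref{eq:moments}. The terms in which all multiplicities are even give the moment for the symmetrized spokes, which is the moment of $\Om_*$.

Consider a nonzero factor $w_e$ in which some multiplicity is odd. The edges of odd multiplicity form a simple bipartite graph with even degrees, so there are at least four of them. Each has multiplicity at least $j$ and there are $4j$ steps, so $w_e=(\E\xi_e^j)^4>0$. Hence all the remaining terms are nonnegative.

One of them is positive. Let $\sigma=\{\{1,\dots,j\},\{j+1,\dots,2j\}\}$, and choose $\pi$ so that $K(\pi)$ is $\sigma$ shifted cyclically by $(j-1)/2$. Then $\Gamma(\sigma,K(\pi))$ uses four edges $j$ times each. Take $\pi_i=\pi$ for $i\le l$ and $\pi_i=\sigma$ for $i>l$.
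\end{proof}

\section{Special Case: Multi-Z Shapes}

In this section we prove Theorem \ref{thm:main}. By Corollary \ref{cor:A}, the question is whether $M-A$ affects the spectrum. Write $\beta_p$ and $\nu_p$ for the functions of the $p$th spoke, and let
\[
\lambda(x)=\frac1x\prod_{p=1}^{m-1}\nu_p(x).
\]
The second moment of $\Om_{Z(m)}$ is $1$, so Lemma \ref{lem:nu} gives $\nu_{\Om_*}(x)\sim x\lambda(x)$. Taking $\gamma=1$ in that lemma, we obtain
\begin{equation}\label{eq:lambda}
t\,\Om_*(t,\infty)\to0\iff\lambda(x)\to0,\qquad t\,\Om_*(t,\infty)=O(1)\iff\lambda(x)=O(1).
\end{equation}
Since $x\lambda(x)$ is increasing, the conditions on $\lambda$ may be tested on integers.

\subsection{The Size of the Collision Terms}

\begin{lemma}\label{lem:upper}
Let $L\ge1$ and let $\theta$ have $r\ge1$ pairs. For large $n$, we can write $A_\theta=X'+X''$ with
\[
\E\rank X'\le\frac{2m}{L}\,n^m,\qquad\|X''\|_2^2\le2^mL\,n^{1-r}\lambda(Ln).
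\]
\end{lemma}

\begin{proof}
Obtain $X''$ by truncating spoke $p$ at $\beta_p(Ln)$ for each $p$. By Lemma \ref{lem:nu}, this alters at most $2n/L$ rows of its input matrix in expectation. A row $a$ of $A_\theta$ is affected only if $a_{p+1}$ is one of those rows, which gives the rank bound. The norm bound follows from \eqref{eq:hs} and Lemma \ref{lem:nu}.
\end{proof}

We state the matching lower bound for general shapes, as it is used again in Section \ref{sec:general}.

\begin{lemma}\label{lem:lower}
Let $F$ be a perfect matching of $\alpha-\{u_i,v_j\}$. Suppose that the edges of $F$ have symmetric distributions other than $\delta_0$ and that all other edges have $\pm1$ inputs. Let $\lambda_F(n)=n^{-1}\prod_{e\in F}\nu_e(n)$. There is $c>0$ such that for all large $n$,
\[
\bmu_{M-A}\bigl(c\sqrt{\lambda_F(n)},\infty\bigr)\ge c .
\]
\end{lemma}

\begin{proof}
Give each vertex $w$ of $\alpha$ a set $J_w\subseteq[n]$ of size $q=\lfloor n/(2m)\rfloor$. Take these sets to be disjoint, except that $J_{u_i}=J_{v_j}$. Let $Y$ be the $q^m\times q^m$ submatrix of $A-M$ in which each index lies in its set. Then $Y(a,b)=A(a,b)\mathbf 1[a_i=b_j]$.

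For $e=\{u,v\}\in F$, $x\in J_u$ and $y\in J_v$, put
\[
N_e(x,y)=\frac{M^e(x,y)}{\max\bigl\{\beta_e(n),\ (\sum_{x'\in J_u}M^e(x',y)^2)^{1/2}\bigr\}} .
\]
Form $Y'$ from $n^{m/2}Y$ by using $N_e$ in place of $M^e$ for $e\in F$. Since $n^{-m}\prod_{e\in F}\beta_e(n)^2=\lambda_F(n)$, the matrix $\sqrt{\lambda_F(n)}\,Y'$ is $Y$ times a diagonal contraction. It is therefore enough to find $c'>0$ with $\bmu_{Y'}(c',\infty)\ge c'$.

The squared length of a column of $N_e$ is $\min(1,\sum_x\xi_x^2/\beta^2)$, where $\beta=\beta_e(n)$ and the $\xi_x$ are $q$ independent inputs. This is at least $1-\prod_x\bigl(1-\frac{\xi_x^2}{\xi_x^2+\beta^2}\bigr)$. Hence
\[
\|Y'\|_2^2\ge\bigl(1-(1-1/n)^q\bigr)^{m-1},
\]
which is bounded away from $0$.

Given the absolute values of the inputs, the entries of the $N_e$ have independent uniform signs. So a product $N_e(x,y)N_e(x',y)N_e(x',y')N_e(x,y')$ contributes to $\|Y'\|_4^4$ only if $x=x'$ or $y=y'$. The edges outside $F$ contribute factors of absolute value at most $1$. Thus
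\[
\|Y'\|_4^4\le\prod_{e\in F}\frac1q\Bigl(\sum_y\E\Bigl[\sum_xN_e(x,y)^2\Bigr]^2+\sum_x\E\Bigl[\sum_yN_e(x,y)^2\Bigr]^2\Bigr)\le3^{m-1}.
\]
Here we used that columns have length at most $1$, and that the squared entries of a row are independent, lie in $[0,1]$ and have mean at most $1/q$. The Paley--Zygmund inequality for $\bmu_{Y'}$ completes the proof.
\end{proof}

For $\alpha_{Z(m)}$ we take $(i,j)=(1,m)$ and let $F$ be the set of spokes, so that $\lambda_F=\lambda$.

\subsection{The Critical Case}

Throughout this subsection we assume that $\lambda$ is bounded but does not tend to $0$. Then some spoke, say spoke $l$, has infinite variance. Let $B=M-A$.

\begin{lemma}\label{lem:phase}
For each complex $z$ with $|z|=1$, the L\'evy distance between $\bmu_{A+zB}$ and $\bmu_{A+B}$ tends to $0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Truncation.} Write $A_{ij}$ for $A_{\{(i,j)\}}$. For $L\ge1$, define $A_{ij}^L$ by truncating spoke $p$ at $\beta_p(Ln)$ if $i\le p<j$, and at $L$ otherwise. A truncation of the first kind is a change of expected rank at most $2n^m/L$, as in Lemma \ref{lem:upper}. For the second kind, $S_p$ contains $u_i$ or $v_j$, so Lemma \ref{lem:rank} bounds the expected rank by $n^m\Pr(|\xi_p|>L)$. Thus $d(A_{ij}-A^L_{ij})\to0$ as $L\to\infty$, uniformly in large $n$.

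By Lemma \ref{lem:upper}, $d(A_\theta)\to0$ when $|\theta|\ge2$. Unless $i\le l<j$, we also have
\[
\|A_{ij}^L\|_2^2\le C_L\,\lambda(Ln)/\nu_l(Ln)\to0 .
\]
By \eqref{eq:ie} and \eqref{eq:trunc}, it suffices to fix $L$ and prove the statement with $A+zB$ replaced by
\[
Y_z=A^L-z\sum_{i\le l<j}A_{ij}^L .
\]
Constants may now depend on $L$.

\medskip
\textbf{Step 2: Factorization.} For a rung $e$, let $T_e=M^e/\sqrt n$. For a spoke $e$, let $T_e$ be $M^e$ truncated at $\beta_e(Ln)$ and divided by $\beta_e(Ln)$. The entries of $T_e$ are centered, bounded by $1$, and have variance at most $2/n$. The matrix Bernstein bound for moment generating functions \cite[Lemmas 3.4 and 6.7]{Tro} gives
\begin{equation}\label{eq:mgf}
\E\,\tau e^{tT_e}\le\exp(2e^{|t|})\qquad\text{for all real }t .
\end{equation}
In particular $\|T_e\|_q=O(1)$ and $\E\|T_e\|_{\op}^q=O(\log^qn)$ for each fixed $q$.

Regard the factors of $(\mathbb C^n)^{\otimes m}$ as $m$ registers, which start with the indices of $u_1,\dots,u_m$. A \emph{move} along $e$ is $T_e$ acting on one register. It replaces the index of one endpoint of $e$ with the index of the other. A \emph{weight} on $e$ is the diagonal matrix which multiplies by $M^e(x,y)$, truncated at $L$, where $x$ and $y$ are held in two specified, different registers.
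\begin{itemize}
\item $A^L$ is the product of a move along rung $1$, a weight on spoke $1$, a move along rung $2$, and so on, ending with a move along rung $m$.
\item For $i<j$, $A^L_{ij}$ is a scalar $c_{ij}$ times the following product. Follow the list for $A^L$ until just before the move along rung $i$. Register $i$ holds $a_i=b_j$ and will never change. Apply a weight on rung $j$, a move along spoke $j-1$ from $u_j$ to $v_{j-1}$, a weight on rung $j-1$, and so on, down to a move along spoke $i$ and a weight on rung $i$. Resume the list for $A^L$ just after the move along rung $j$. Finally, permute the registers into the order $v_1,\dots,v_m$.
\end{itemize}
The scalars are bounded, since $c_{ij}^2=n^{-1}\prod_{i\le p<j}L\,\nu_p(Ln)=O(\lambda(Ln))$.

For a function $f$, let $Y_z^f$ be $Y_z$ with every $T_e$ replaced by $f(T_e)$. We claim that for each odd polynomial $f$ and each $k$,
\begin{equation}\label{eq:claim}
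\E\,\tau|Y_z^f|^{2k}-\E\,\tau|Y_1^f|^{2k}\to0 .
\end{equation}
Expand the first trace into words $W=W_1W_2^T\cdots W_{2k-1}W_{2k}^T$. Each $W_t$ is one of the products above, with every move repeated an odd number of times. The coefficient of $W$ is $z^\chi$ times a bounded number which does not depend on $z$. Here $\chi$ is the number of untransposed factors of type $A_{ij}^L$ minus the number of transposed ones. So it suffices to show that $\E\,\tau W\to0$ when $\chi\ne0$.

\medskip
\textbf{Step 3: Decoupling.} We first show that $\E\,\tau W$ changes by $o(1)$ if the weights are built from an independent copy of the inputs. We replace one variable $\xi=M^e(x,y)$ at a time, as in Lindeberg's method. Let $g(s,t)$ be the value of $\tau W$ when this variable is set to $s$ in the moves and to $t$ in the weights. Let
\[
\Delta(s,t)=g(s,t)-g(s,0)-g(0,t)+g(0,0).
\]
If $\xi'$ is an independent copy of $\xi$, then
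\[
\E g(\xi,\xi)-\E g(\xi,\xi')=\E\Delta(\xi,\xi)-\E\Delta(\xi,\xi').
\]
Now $\Delta(\xi,t)$ is a sum of boundedly many normalized traces of products. Each product has a factor of operator norm $|T_e(x,y)|$ and a bounded factor of rank at most $2n^{m-2}$. Its other factors have operator norm at most $L+1+\max_{e'}\|T_{e'}\|_{\op}$. By the Cauchy--Schwarz inequality, both expectations on the right are $O(n^{-5/2}\log^Cn)$. There are $O(n^2)$ variables, so the total change is $o(1)$.

\medskip
\textbf{Step 4: Counting.} Expand the decoupled trace as a sum over indices. Following the registers through the cyclic word gives at most $m$ closed \emph{strands}. Each strand is a closed walk on $[n]$ whose moves are labeled by edges of $\alpha$. Let $H$ be the multigraph on the indices visited, with one edge for each distinct variable $T_e(x,y)$ used.

The weights are bounded and independent of the moves, and every positive integer moment of an entry of $T_e$ is at most $2/n$ in absolute value. So each term has expectation $O(n^{-|E(H)|})$. Since $H$ has at most $m$ components, $|V(H)|\le|E(H)|+m$, and the inequality is strict unless $H$ is a forest. The trace is normalized by $n^{-m}$, so only forests can contribute in the limit. We show that if $H$ is a forest then $\chi=0$.

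Each strand also traces a closed walk on the vertices of $\alpha$. A move labeled $e$ crosses $e$, and repeated moves cross it back and forth. In a factor of type $A_{ij}^L$, the unchanged register jumps between $u_i$ and $v_j$. Since $j>l$, no jump involves $v_l$. The strand therefore enters or leaves $v_l$ exactly at its moves along rung $l$ and spoke $l$.

Fix an edge of $H$ labeled by spoke $l$. Since $H$ is a forest, a strand uses this edge an even number of times, and between two consecutive uses it makes a closed walk in $H$. That closed walk uses each edge, and hence each label, an even number of times. So one of the two uses enters $v_l$ and the other leaves $v_l$. In total, spoke $l$ is crossed equally often in the two directions.

On the other hand, the net number of crossings from $u_{l+1}$ to $v_l$ is $1$ in a factor of type $A_{ij}^L$, is $-1$ in its transpose, and is $0$ in a factor of type $A^L$. Hence $\chi=0$. This proves \eqref{eq:claim}.

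\medskip
\textbf{Step 5: From moments to distributions.} The moments of $Y_z$ may grow too quickly to determine a distribution, so we first make the moves bounded. For $R\ge1$ let $f_R(x)=R\sin(x/R)$. Its Taylor polynomials are odd, and the remainder after the terms of degree less than $D$ is at most
\[
R\,|x/R|^D/D!\le R\,2^{-D}e^{2|x|}.
\]
By \eqref{eq:mgf}, these polynomials in $T_e$ approximate $f_R(T_e)$ in every norm $\|\cdot\|_q$ with $q<\infty$, uniformly in $n$. H\"older's inequality then extends \eqref{eq:claim} to $f=f_R$. The matrices $Y_z^{f_R}$ have uniformly bounded operator norm, so the L\'evy distance between the expected singular value distributions of $Y_z^{f_R}$ and $Y_1^{f_R}$ tends to $0$.

Finally, $|x-f_R(x)|\le|x|^3/R^2$, so H\"older's inequality gives $\|Y_z-Y_z^{f_R}\|_2=O(R^{-2})$ uniformly in $n$. Letting $R\to\infty$ finishes the proof.
\end{proof}

The next argument uses the subharmonicity of the regularized determinant, a device from the theory of Brown measure \cite{HS}.

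\begin{prop}\label{prop:critical}
If $\lambda$ is bounded but does not tend to $0$, then $\bmu_M$ does not converge to $\Om_*$.
\end{prop}

\begin{proof}
Suppose that $\bmu_M\to\Om_*$. By Corollary \ref{cor:A} and Lemma \ref{lem:phase}, $\bmu_{A+zB}\to\Om_*$ both for $z=0$ and for $|z|=1$. By \eqref{eq:lambda}, the number
\[
\Phi=\int\log(1+t^2)\,d\Om_*(t)
\]
is finite. By Lemma \ref{lem:lower}, we may pass to a subsequence along which $\bmu_B(c,\infty)\ge c$ for some $c>0$.

Let $\eta(t)=\mu_A(t,\infty)+\mu_M(t,\infty)$. By tightness, $\sup_n\E\eta(t)\to0$ as $t\to\infty$. Fix $L$ with $\sup_n\E\eta(L)\le c/6$, and let $R\ge L$. Let $P$ be the orthogonal projection onto the intersection of the spectral subspaces of $A^TA$ and $M^TM$ for $[0,R^2]$. Then $\tau(I-P)\le\eta(R)$. Put
\[
X_z=(A+zB)P=\bigl((1-z)A+zM\bigr)P,\qquad\phi_n(z)=\E\,\tau\log(I+X_z^*X_z).
\]
For $|z|\le1$ we have $\|X_z\|_{\op}\le3R$ and $\mu_{X_z}(3L,\infty)\le\eta(L)$. We make three observations.

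\begin{enumerate}
\item Each singular value of $X_z$ is at most $3R$ and at most the corresponding singular value of $A+zB$. So $\limsup_n\phi_n(z)\le\Phi$ for $|z|=1$. The $\phi_n$ are uniformly bounded on the unit circle, so their averages over it satisfy the same bound.

\item The matrix $A-X_0$ has rank at most $\eta(R)n^m$. For every $t_0$,
\[
\phi_n(0)\ge\int\log\bigl(1+\min(t,t_0)^2\bigr)\,d\bmu_A(t)-\log(1+t_0^2)\,\E\eta(R).
\]
Hence $\liminf_{R\to\infty}\liminf_n\phi_n(0)\ge\Phi$.

\item Differentiating, and using $I-X(I+X^*X)^{-1}X^*=(I+XX^*)^{-1}$, we get
\[
\partial_z\partial_{\bar z}\phi_n(z)=\|G_z\|_2^2,\qquad G_z=(I+X_zX_z^*)^{-1/2}\,BP\,(I+X_z^*X_z)^{-1/2}.
\]
Solving for $BP$ and applying \eqref{eq:weyl} shows that for $|z|\le1$,
\[
\mu_B(c,\infty)\le\eta(R)+2\eta(L)+\mu_{G_z}\Bigl(\frac{c}{1+9L^2},\infty\Bigr).
\]
Taking expectations gives $\partial_z\partial_{\bar z}\phi_n\ge\delta$, where $\delta=\frac{c^3}{2(1+9L^2)^2}$ does not depend on $n$ or $R$.
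\end{enumerate}

By the third observation, $\phi_n(z)-\delta|z|^2$ is subharmonic on the unit disc. So the average of $\phi_n$ over the unit circle is at least $\phi_n(0)+\delta$. Letting $n\to\infty$ and then $R\to\infty$, the first two observations give $\Phi\ge\Phi+\delta$, a contradiction.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that $\bmu_A\to\Om_*$. By \eqref{eq:lambda} and Lemma \ref{lem:conc}, the following three statements prove the theorem.
\begin{enumerate}
\item If $\lambda\to0$, then $\bmu_M\to\Om_*$. Indeed, $L$ is arbitrary in Lemma \ref{lem:upper}, so $d(A_\theta)\to0$ for all $\theta\ne\emptyset$. By \eqref{eq:ie}, $d(M-A)\to0$.
\item If $\lambda$ is bounded but does not tend to $0$, then the $\bmu_M$ are tight and do not converge to $\Om_*$. Lemma \ref{lem:upper} gives $\bmu_{A_\theta}(t,\infty)\le2m/L+CL/t^2$ for all $L\ge1$, with $C$ independent of $L$. So tightness follows from \eqref{eq:weyl} and \eqref{eq:ie}. The rest is Proposition \ref{prop:critical}.
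\item If $\lambda$ is unbounded, then the $\bmu_M$ are not tight. Otherwise the $\bmu_{M-A}$ would be tight by \eqref{eq:weyl}, contradicting Lemma \ref{lem:lower}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For a spoke of finite variance, $\nu_p$ has a finite positive limit. So $\lambda\to0$ exactly when $\nu_\Om(x)=o(x^{1/s})$. Apply Lemma \ref{lem:nu} with $\gamma=2s/(s+1)$.
\end{proof}

\section{General Case: Bipartite Shapes with a Perfect Matching}\label{sec:general}

We now finish the proof of Theorem \ref{thm:general}. Truncating each spoke separately would give an exponent which depends on the total number of spokes. To reach the optimal exponent, we divide the spokes among $h$ separators and truncate the product within each group.

\begin{proof}[Proof of Theorem \ref{thm:general}, part 2]
By part 1, \eqref{eq:ie} and Lemma \ref{lem:conc}, it suffices to show that $d(A_\theta)\to0$ for each $\theta$ with $r\ge1$ pairs. If $h=0$ there are no spokes and this follows from \eqref{eq:hs}. Let $h\ge1$ and $\gamma=2h/(h+1)$, so that $h(2-\gamma)=\gamma$.

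Let $\ell(j)$ be the largest number of spokes on a directed path ending at $j$. Directed cycles contain no spokes, so $\ell(i)\le\ell(j)$ for every arc $i\to j$, with strict inequality for spokes. For $p\in[h]$, the set $\{i:\ell(i)<p\}$ is therefore closed. Let $S^{(p)}$ be its separator. If $p'<p$, then $S^{(p')}\setminus S^{(p)}\subseteq U$.

For an entry $(a,b)$, let $\Pi_p$ be the product of its inputs on the spokes $i\to j$ with $\ell(j)=p$. These spokes lie inside $S^{(p)}$, so $\Pi_p$ depends only on the indices on $S^{(p)}$. For each entry, $\Pi_1,\dots,\Pi_h$ are independent and have finite moments of order $\gamma$.

Fix $\eps>0$ and let $t=\eps n^{r/\gamma}$. Write $A_\theta=X_1+\dots+X_h+X''$. Here $X_p$ keeps the entries for which $p$ is the first index with $|\Pi_p|>t$, and $X''$ keeps the entries with no such index. The condition defining $X_p$ depends only on the row and the indices on $S^{(p)}$. By Lemma \ref{lem:rank},
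\[
n^{-m}\,\E\rank X_p\le n^r\Pr\bigl(|\Pi_p|>\eps n^{r/\gamma}\bigr)\to0 .
\]
For the remaining part,
\[
\|X''\|_2^2=n^{-r}\prod_{p=1}^h\E[\Pi_p^2;|\Pi_p|\le t]\le n^{-r}\,t^{h(2-\gamma)}\prod_{p=1}^h\E|\Pi_p|^\gamma=\eps^\gamma\prod_{p=1}^h\E|\Pi_p|^\gamma .
\]
Since $\eps$ is arbitrary, $d(A_\theta)\to0$, as needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}, part 3]
Choose $\gamma''$ with $\gamma'<\gamma''<2h/(h+1)$, and choose a directed path, say from $i$ to $j$, which contains $h$ spokes. Give these spokes the symmetric distribution with $\Pr(|\xi|>t)=t^{-\gamma''}$ for $t\ge1$, which has a finite moment of order $\gamma'$. Give all other edges $\pm1$ inputs.

The arcs of the path, together with the rungs at the vertices off the path, form a perfect matching $F$ of $\alpha-\{u_i,v_j\}$. By Lemma \ref{lem:nu}, each of the $h$ spokes has $\beta_e(n)\ge(n/2)^{1/\gamma''}$, while $\nu_e(n)\to1$ for the other edges. Thus for some $c>0$,
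\[
\lambda_F(n)\ge c\,n^{h(2/\gamma''-1)-1}\to\infty .
\]
By Lemma \ref{lem:lower}, the $\bmu_{M-A}$ are not tight. The $\bmu_A$ are tight by part 1, so \eqref{eq:weyl} shows that the $\bmu_M$ are not tight.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMP} K. Ahn, D. Medarametla and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

\bibitem{BHK} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{BG} G. Ben Arous and A. Guionnet. The spectrum of heavy tailed random matrices. \emph{Comm. Math. Phys.} 278, 2008.

\bibitem{BV} H. Bercovici and D. Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42, 1993.

\bibitem{CP20} W. Cai and A. Potechin. The spectrum of the singular values of Z-shaped graph matrices. arXiv:2006.14144.

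\bibitem{CP22} W. Cai and A. Potechin. On mixing distributions via random orthogonal matrices and the spectrum of the singular values of multi-Z shaped graph matrices. arXiv:2206.02224.

\bibitem{CLPWW} N. Cheng, C. Lancien, G. Penington, M. Walter and F. Witteveen. Random tensor networks with nontrivial links. \emph{Ann. Henri Poincar\'e} 25, 2024.

\bibitem{DM} A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. \emph{Canad. J. Math.} 10, 1958.

\bibitem{FLN} K. Fitter, F. Loulidi and I. Nechita. A max-flow approach to random tensor networks. \emph{Entropy} 27, 2025. arXiv:2407.02559.

\bibitem{GL} A. Guntuboyina and H. Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. \emph{Electron. Commun. Probab.} 14, 2009.

\bibitem{HS} U. Haagerup and H. Schultz. Brown measures of unbounded operators affiliated with a finite von Neumann algebra. \emph{Math. Scand.} 100, 2007.

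\bibitem{HN} M. Hu and I. Nechita. Canonical partial ordering from min-cuts and quantum entanglement in random tensor networks. arXiv:2506.23894.

\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{PX} A. Potechin and J. Xu. Sharp Lov\'asz-theta bounds on random graphs. arXiv:2609.30064.

\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{XFQT} H. Xu, S. Fu, Y. Qiao and D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.

\bibitem{Zak} I. Zakharevich. A generalization of Wigner's law. \emph{Comm. Math. Phys.} 268, 2006.

\end{thebibliography}

\end{document}
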